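# The Minimax Regret of Stochastic Shortest Path with Sparse Adversarial Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the adversarial Stochastic Shortest Path (SSP) problem with known transitions, full-information feedback and $M$-sparse costs. Johnson, Rumi, Pike-Burke and Rebeschini (2025) placed it between $\sqrt{DKT\log M}$ and $\sqrt{DKT\log(MT)}$ when the number of episodes $K$ and the diameter $D$ are large. Here $T$ bounds the hitting time of the optimal policy. We show that neither bound is tight. With $S$ states, $A$ actions and $T\ge D\ge3$, the minimax regret is
$$\Theta\Big(\min\Big\{DK,\ \sqrt{DKT\log(eN_{\rm eff})}\Big\}\Big),\qquad N_{\rm eff}=\min\{SA,\ MT/D,\ A^{T}\},$$
with universal constants and for every $K\ge1$. We also settle the case $T<D$, and show that the leading constant is $\sqrt2$ when the optimal policy is slow. An algorithm that knows neither $M$ nor $T$ attains this rate without the term $SA$, and no such algorithm can attain that term. Finally, under bandit feedback, 1-sparse costs can be as hard as dense costs up to logarithmic factors.

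## 1 Introduction

In the Stochastic Shortest Path (SSP) problem [2], an agent moves through a Markov decision process until it reaches a goal, paying for every step. In the adversarial version [12], the costs change arbitrarily over $K$ episodes. With known transitions and full-information feedback, Chen, Luo and Wei [4] obtained regret $O(\sqrt{DKT_\star\log(SAT_\star)})$. Here $S$ and $A$ count states and actions, $D$ is the diameter, and $T_\star$ is the expected hitting time of the optimal policy.

Johnson et al. [10] asked what is gained when at most $M$ state-action pairs are charged in each episode. Their main theorem gives regret $O(\sqrt{DKT_\star\log(MT_\star)})$. They also prove a lower bound $\Omega(\sqrt{DKT_\star\log M})$, assuming among other things $T_\star\ge D\ge3\log S$, $M\ge101$ and $K\ge800(T_\star/D)\log M$. From these results they identify $M$ as the effective dimension.

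For constant $M$, however, the ratio of the two bounds is of order $\sqrt{\log T_\star}$, which is unbounded. The lower bound also excludes large MDPs of small diameter, and [10] leaves the high-dimensional regime of small $K$ open. We therefore ask:

*What is the minimax regret of sparse SSP as a function of all its parameters, and which quantity acts as the dimension?*

For $T_\star\ge D$, the dimension is the smallest of $SA$, $MT_\star/D$ and $A^{T_\star}$. The second quantity has a simple explanation. A route of duration $T_\star$ competes with the fastest route only if it is charged in about a $D/T_\star$ fraction of the episodes. An adversary with $M$ charges per episode can therefore keep $MT_\star/D$ routes in contention. The third quantity counts the routes that can be selected in $T_\star$ steps.

**We characterise the minimax regret up to universal constants, simultaneously in $S$, $A$, $M$, $D$, $T_\star$ and $K$.**

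### 1.1 Contributions

- We determine the minimax regret, including for small $K$ (Theorem 3.1). This improves both bounds of [10] by unbounded factors. For slow optimal policies we also find the leading constant.
- We give an algorithm that knows neither $M$ nor $T_\star$ and has regret $O(\min\{DK,\sqrt{DKT_\star\log(eMT_\star/D)},T_\star\sqrt{DK\log A}\})$ when $T_\star\ge D$ (Theorem 3.3). It also removes the double-logarithmic factors, the additive $T_\star$ and the conditions on $K$ from the parameter-free bound of [10].
- We show that not knowing $T_\star$ costs a factor $\sqrt{\log(T_\star/D)}$, already with three states (Theorem 3.5).
- We show that $M$ cannot replace $SA$ under bandit feedback (Theorem 4.1), which answers a question of [10].

**Technical contributions:** Our algorithm gives every state-action pair several step-sizes and its own shift of the entropy. The shift combines a sparsity term with the occupancy measures of two reference policies. In the analysis, we assign to each pair a step-size proportional to the mean time at which it is visited, which yields a bound free of $S$ and $M$. An unexpectedly dense cost vector is replaced by a unit charge on one extra coordinate that records the hitting time. This handles unknown sparsity on an unbounded domain without restarts.

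### 1.2 Related works

**Adversarial SSP with known transitions** was introduced in [12] and solved up to logarithmic factors in [4]. Small-loss and dynamic bounds appear in [15]. The closest work is [10], whose bounds are, to our knowledge, the best previously known for sparse costs. Our hard instances build on the slow and fast routes of [4] and the tree of [10]. We also take from [4] the ideas of switching a long trajectory to the fast policy and of weighting costs by time.

**Finite-horizon MDPs with dense costs** are understood up to constants. For horizon $H$, Schlisselberg, Cohen and Mansour [13], together with Zimin and Neu [16], obtain the rate $H\sqrt{K\min\{H\log A,\log(SA/H)\}}$. Our term $A^{T_\star}$ is the SSP counterpart of their $H\log A$. Their analysis requires every episode to have bounded length, whereas we only bound the mean length under one unknown policy.

**Sparse and parameter-free online learning** supplies several of our tools. Kwon and Perchet [11] studied sparse experts problems and used increasing guesses of the sparsity. Shifted entropies and close relatives appear in [3, 7, 8]. Correction terms are used in [14], and are combined with grids of step-sizes in [5, 8]. The trade-off behind Theorem 3.5 goes back to [6].

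## 2 Preliminaries

### 2.1 Problem setting

The learner knows an MDP with state set $\mathcal S$, initial state $s_0$, goal $g\notin\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and transitions $P$. Let $\Gamma=\mathcal S\times\mathcal A$. We delete the states that cannot be reached from $s_0$.

An oblivious adversary fixes $c_1,\dots,c_K\in[0,1]^\Gamma$, each with at most $M\ge1$ non-zero entries. We write $C=\sum_kc_k$. In episode $k$ the learner starts at $s_0$, must reach $g$ almost surely, and then observes $c_k$. We use the following notions.

- A stationary policy is **proper** if it reaches $g$ almost surely from every state. We assume that one exists.
- The **hitting time** $T^\pi(s)$ is the expected number of steps from $s$ to $g$ under $\pi$. The **cost-to-go** $J^\pi_c(s)$ is the expected total cost of these steps under $c$.
- The **fast policy** $\pi_f$ minimises $T^\pi(s)$ for all $s$ simultaneously [2]. The **diameter** is $\max_sT^{\pi_f}(s)$, and $D$ denotes an upper bound on it. We set $D_0=T^{\pi_f}(s_0)$.
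- The **occupancy measure** $q_\pi(i)$ is the expected number of visits to $i\in\Gamma$ from $s_0$. Thus $\|q_\pi\|_1=T^\pi(s_0)$ and $\langle q_\pi,c\rangle=J_c^\pi(s_0)$.
- An **optimal policy** $\pi^\star$ is any proper policy minimising $\langle q_\pi,C\rangle$. We write $q_\star=q_{\pi^\star}$ and $T_\star=\|q_\star\|_1$.
- The **regret** $R_K$ is the learner's total cost minus $\langle q_\star,C\rangle$.

Note that $1\le D_0\le\min\{D,T_\star\}$ and $\langle q_\star,C\rangle\le D_0K$. The **minimax regret** is
$$\mathfrak R=\sup_{\rm MDP}\ \inf_{\rm learner}\ \sup_{c_1,\dots,c_K}\mathbb E[R_K].$$
The first supremum is over MDPs with at most $S$ states, $A$ actions and diameter at most $D$. The second is over $M$-sparse sequences for which some optimal policy has $T_\star\le T$.

### 2.2 SSP as online linear optimisation and follow the regularized leader

Consider the polyhedron
$$\Delta=\Big\{q\in\mathbb R^\Gamma_{\ge0}:\ \sum_aq(s,a)=\mathbb I\{s=s_0\}+\sum_{i\in\Gamma}P(s|i)q(i)\ \text{ for all }s\in\mathcal S\Big\}.$$
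It contains the occupancy measure of every strategy with finite hitting time, stationary or not. The next two lemmas are standard, and we prove them in Appendix A.

**Lemma 2.1.** *For each $q\in\Delta$ there is a proper stationary policy $\pi_q$ with $q_{\pi_q}\le q$. Moreover, $J_C^{\pi^\star}(s)\le DK$ for every state $s$ that $\pi^\star$ visits with positive probability.*

To *play* $q_k\in\Delta$ means to execute $\pi_{q_k}$. This gives $\mathbb E[R_K]\le\sum_k\langle q_k-q_\star,c_k\rangle$.

We use Follow the Regularized Leader (FTRL) with the shifted entropy
$$\phi_{\eta,\gamma,\beta}(x)=\frac1\eta\int_\beta^x\log\frac{z+\gamma}{\beta+\gamma}\,dz,\qquad \eta,\gamma>0,\quad \beta,x\ge0 .$$
This function is non-negative, has second derivative $1/(\eta(x+\gamma))$, and satisfies
$$\phi_{\eta,\gamma,\beta}(x)\le\frac x\eta\log\frac{x+\gamma}{\beta+\gamma}\ \ \text{ if }x\ge\beta,\qquad \phi_{\eta,\gamma,\beta}(x)\le\frac1\eta\int_0^\beta\log\frac\beta z\,dz=\frac\beta\eta\ \ \text{ if }x<\beta.\tag{1}$$

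**Lemma 2.2.** *Let $V$ be finite and let $\mathcal X\subseteq\mathbb R^V_{\ge0}$ be non-empty, closed and convex. Suppose that the functions $\Psi_k(x)=\sum_v\phi_{\eta_v,\gamma_{k,v},\beta}(x(v))$ satisfy $\Psi_1\le\dots\le\Psi_K$. Let $z_k\in\mathbb R^V_{\ge0}$ and*
$$x_k=\arg\min_{x\in\mathcal X}\Big\{\Psi_k(x)+\sum_{t<k}\langle x,z_t\rangle\Big\}.\tag{2}$$
*Then, for every $y\in\mathcal X$,*
$$\sum_{k=1}^K\langle x_k-y,z_k\rangle\le\underbrace{\Psi_K(y)}_{\rm Penalty}+\underbrace{\frac12\sum_{k=1}^K\sum_{v}\eta_v\big(x_k(v)+\gamma_{k,v}\big)z_k(v)^2}_{\rm Stability}.$$

## 3 The exact benefits of sparsity

To treat $T\ge D$ and $T<D$ together, define
$$d=\min\{D,T\},\qquad U=\max\{D,T\},\qquad N_{\rm eff}=\min\{SA,\ MT/d,\ A^U\}.$$

**Theorem 3.1.** *(a) For all integers $S\ge3$, $A\ge2$, $M\ge1$, $K\ge1$ and all reals $D\ge3$, $T\ge2$,*
$$\mathfrak R=\Theta\Big(\min\Big\{dK,\ \sqrt{dKT\log(eN_{\rm eff})}\Big\}\Big),$$
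*where the implied constants are universal.*

*(b) Let $(S,A,M,D,T)$ vary so that $D$, $T/D$ and $SA$ tend to infinity and $\log N_{\rm eff}=o(T\log A)$. Then the lower and upper limits of $\mathfrak R/\sqrt K$ as $K\to\infty$ are both $(1+o(1))\sqrt{2DT\log N_{\rm eff}}$.*

Four special cases show how this differs from [10].

- For constant $M$ and $T=D$, the rate is $D\sqrt K$. The upper bound of [10] is larger by a factor $\sqrt{\log D}$.
- For constant $M$, $SA\ge T/D\gg1$ and large $K$, the rate is $\sqrt{DKT\log(T/D)}$. The lower bound of [10] is smaller by a factor $\sqrt{\log(T/D)}$.
- For constant $D$, $T$ and $A$, the rate is $\sqrt K$, however large $S$ and $M$ are.
- For $K\le(T/d)\log(eN_{\rm eff})$, the rate is $dK$, so always playing the fast policy is minimax optimal up to a constant.

We start with an upper bound for known $M$ and $T$.

**Theorem 3.2.** *Suppose $T_\star\le T$. Fix $\delta\in(0,1]$ and set*
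$$\gamma=\frac{\delta d}M,\qquad\beta=\frac T{SA},\qquad\lambda=\log\Big(e\min\Big\{SA,\,1+\frac{MT}{\delta d}\Big\}\Big),\qquad\eta=\sqrt{\frac{2T\lambda}{(1+\delta)dK}} .$$
*If $\eta\le1$, then FTRL on $\Delta$ with $\Psi(q)=\sum_i\phi_{\eta,\gamma,\beta}(q(i))$ and $z_k=c_k$ satisfies*
$$\mathbb E[R_K]\le(1-\eta/2)^{-1}\sqrt{2(1+\delta)dKT\lambda}.$$

*Proof.* We have $(T+\gamma)/(\beta+\gamma)\le\min\{SA,1+T/\gamma\}$. Hence (1) gives
$$\Psi(q_\star)\le\frac{SA\beta}\eta+\frac T\eta\log\frac{T+\gamma}{\beta+\gamma}\le\frac{T\lambda}\eta.$$
Let $R=\sum_k\langle q_k-q_\star,c_k\rangle$. Since $c_k(i)^2\le c_k(i)$ and $\|c_k\|_1\le M$, the Stability term is at most
$$\frac\eta2\big(R+\langle q_\star,C\rangle+\gamma MK\big)\le\frac\eta2\big(R+(1+\delta)dK\big).$$
Lemma 2.2 yields $(1-\eta/2)R\le T\lambda/\eta+\eta(1+\delta)dK/2$, and substituting $\eta$ gives the result. ∎

The shift $\gamma$ enters the Stability term only on charged coordinates. It can therefore be as large as $d/M$, whatever the size of $\Gamma$.

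### 3.1 Parameter-free upper bound

We now drop the knowledge of $M$ and $T$. The same algorithm provides the term $A^U$ of Theorem 3.1.

Add a *clock* coordinate $\circ$ and let $\bar\Gamma=\Gamma\cup\{\circ\}$. Extend each $q\in\Delta$ to $\bar q\in\mathbb R^{\bar\Gamma}$ by $\bar q(\circ)=\|q\|_1$. Let $i^t$ be the pair visited at step $t$ of an episode, and let $\mathbb P_{\rm unif}$ be the law of an episode with uniformly random actions. For $i\in\Gamma$, define
$$\nu(i)=\sum_{t\ge1}2^{-t}\,\mathbb P_{\rm unif}(i^t=i),\qquad w(i)=q_{\pi_f}(i)+\nu(i),\qquad w(\circ)=D_0 .$$
Then $\|\nu\|_1\le1$, and $w>0$ because all states are reachable.

The step-sizes and sparsity guesses are
$$\eta_j=\frac{2^{j-1}}{\sqrt K}\quad\big(0\le j\le J=\lfloor\log_2\sqrt K\rfloor\big),\qquad m(b)=\begin{cases}2^{b^2}&b\le\sqrt K,\\ \infty&b>\sqrt K.\end{cases}$$
Note that $\eta_J\in(1/4,1/2]$. Each coordinate has one copy per step-size, so the decision set is
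$$\mathcal X=\Big\{x\in\mathbb R_{\ge0}^{\bar\Gamma\times\{0,\dots,J\}}:\ \sum_jx(\cdot,j)=\bar q\ \text{ for some }q\in\Delta\Big\}.$$

> **Algorithm 1: Multi-scale shifted-entropy FTRL**
>
> **Input:** the MDP and $K$. Set $b_1=0$. For $k=1,\dots,K$:
>
> 1. Set $\gamma_k(i)=w(i)+D_0/m(b_k)$ and $\Psi_k(x)=\sum_{i,j}\phi_{\eta_j,\,4^{-j}\gamma_k(i),\,0}(x(i,j))$.
> 2. Compute $x_k$ by (2). Play the $q_k$ with $\bar q_k=\sum_jx_k(\cdot,j)$, and observe $c_k$.
> 3. If $\|c_k\|_1\le m(b_k)$, let $\tilde c_k$ equal $c_k$ on $\Gamma$ and $0$ at $\circ$, and set $b_{k+1}=b_k$. Otherwise let $\tilde c_k$ equal $0$ on $\Gamma$ and $1$ at $\circ$, and set $b_{k+1}=b_k+1$.
> 4. Set $z_k(i,j)=(1+2\eta_j)\tilde c_k(i)$.

Each episode requires one convex program with $O(SA\log(2K))$ variables and linear constraints.

**Theorem 3.3.** *For every MDP, every $K\ge1$ and every $M\ge1$ with $\max_k\|c_k\|_1\le M$, Algorithm 1 satisfies*
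$$\mathbb E[R_K]\le\min\Big\{18D_0K,\ \ 36\sqrt{D_0KT_\star\log\frac{eMT_\star}{D_0}},\ \ 125\,T_\star\sqrt{DK\log(2A)}\Big\}.$$

**Proof intuition:** The factor $1+2\eta_j$ cancels the part of the Stability term that depends on $x_k$. The analysis may then choose a step-size for each coordinate in hindsight. A common step-size gives the first two bounds.

For the third bound, consider a pair that the comparator visits at mean time $\sigma$. Its weight under $\nu$ is at least $(2A)^{-\sigma}$ times its occupancy, so its logarithmic penalty is of order $\sigma\log(2A)$. A step-size proportional to $\sigma$ offsets this. The price is a time-weighted cost, which the diameter controls. The proof is in Appendix B.

*Proof of the upper bounds in Theorem 3.1.* Playing $\pi_f$ gives regret at most $dK$. Next take $\delta=1$ in Theorem 3.2. If $\eta\le1$, the regret is at most $4\sqrt{dKT\lambda}$. If $\eta>1$, then $dK\le\sqrt{dKT\lambda}$ and $\pi_f$ suffices. This covers the terms $SA$ and $MT/d$.

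Since $dU=DT$, we have $T\sqrt{DK\log(2A)}\le\sqrt{2dKT\log(A^U)}$, so Theorem 3.3 covers the term $A^U$. This proves the upper bound in (a).

In (b), we eventually have $N_{\rm eff}=\min\{SA,MT/D\}\to\infty$. Thus $\lambda=(1+o(1))\log N_{\rm eff}$ for each fixed $\delta$. Apply Theorem 3.2, note that $\eta\to0$ as $K\to\infty$, and finally let $\delta\to0$. ∎

### 3.2 Lower bounds

The following result completes Theorem 3.1.

**Theorem 3.4.** *Under the assumptions of Theorem 3.1(a), $\mathfrak R=\Omega(\min\{dK,\sqrt{dKT\log(eN_{\rm eff})}\})$. Under those of Theorem 3.1(b), $\liminf_{K\to\infty}\mathfrak R/\sqrt K\ge(1-o(1))\sqrt{2DT\log N_{\rm eff}}$.*

**Proof intuition:** A tree leads to many slow routes. Exits to a fast route keep the diameter small at any depth. The slow routes form $M$ groups of size about $T/d$, and at most one route per group is charged in each episode. All routes have the same mean cost, so the regret is the largest favourable fluctuation among them. The proof is in Appendix C.

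Since $x\mapsto x\log(eMT/x)$ is increasing on $(0,MT]$, Algorithm 1 attains the minimax rate with $N_{\rm eff}$ replaced by $\min\{MT/d,A^U\}$. It is therefore minimax optimal whenever $SA\ge MT/d$. In general we may assume $M\le SA$, so the replacement adds at most $\log(T/d)$ to the logarithm. This addition cannot be avoided.

**Theorem 3.5.** *There is a universal constant $c_0$ such that the following holds for $D\ge3$, $T\ge c_0D$ and $K\ge(T/D)\log(T/D)$. There is an MDP with three states, two actions and diameter at most $D$, on which every learner suffers at least one of the following:*

- *expected regret above $(T/D)^{1/4}D\sqrt K$ on a 1-sparse sequence with $T_\star\le D$;*
- *expected regret $\Omega(\sqrt{DKT\log(T/D)})$ on a 1-sparse sequence with $T_\star\le T$.*

The minimax rates for these two classes are $D\sqrt K$ and $\sqrt{DKT}$, so no single learner attains both. The proof is in Appendix D.

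## 4 Bandit feedback setting

Suppose now that, at the end of an episode, the learner sees only the costs of the pairs it visited. For dense costs, regret $\tilde O(\sqrt{DKT_\star SA})$ is achievable given $T_\star$ [4]. Johnson et al. [10] ask whether $M$ can replace $SA$ in this bound. It cannot.

**Theorem 4.1.** *Let $A=2$, $M=1$, $S\ge96$, $D\ge3$, $T\ge2$ and $K\ge\max\{S^3D/T,\ 2ST/D\}$. Then the minimax regret under bandit feedback is $\Omega(\sqrt{DKT\,SA})$.*

The construction enters the tree rarely and makes its routes correspondingly slower. This keeps the hitting time below $T$, while one charge per episode keeps $\Omega(S)$ routes in contention. The proof is in Appendix E.

## 5 Conclusion, limitations and future work

We determined the full-information minimax regret of sparse adversarial SSP up to universal constants. For $T\ge D$, the effective dimension is $\min\{SA,MT/D,A^T\}$. We also identified the price of an unknown hitting time, and showed that sparsity does not remove the polynomial dependence on $S$ under bandit feedback.

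Our bounds hold in expectation, and our algorithms know $K$, as in [10]. The lower bounds exclude the degenerate ranges $S<3$, $D<3$ and $T<2$. We leave open the leading constant for bounded $T/D$, and the bandit regret for smaller $K$ than Theorem 4.1 allows.

## A Proofs of the preliminary lemmas

*Proof of Lemma 2.1.* Write $q(s)=\sum_aq(s,a)$, and let $\pi(a|s)=q(s,a)/q(s)$ on $\mathcal S_+=\{s:q(s)>0\}$. The flow equations show that $s_0\in\mathcal S_+$ and that $\pi$ never leaves $\mathcal S_+\cup\{g\}$.

On $\mathcal S_+$ the state marginals satisfy $q=e_{s_0}+P_\pi^\top q$. Iterating gives $q\ge\sum_{t<n}(P_\pi^\top)^te_{s_0}$ for all $n$, so $q_\pi\le q$. In particular, $\pi$ reaches $g$ almost surely from every state that it can reach from $s_0$. Using $\pi_f$ in all other states makes it proper without changing $q_\pi$.

The linear function $\langle\cdot,C\rangle$ is non-negative on the polyhedron $\Delta$, so it attains its minimum there. By the first part, optimal policies exist and $q_\star$ is a minimiser over $\Delta$.

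Now follow $\pi^\star$ until the first visit to $s$, and $\pi_f$ afterwards. This changes the cost under $C$ by $\mathbb P(\text{visit }s)\,(J_C^{\pi_f}(s)-J_C^{\pi^\star}(s))$, which must be non-negative. Hence $J_C^{\pi^\star}(s)\le J_C^{\pi_f}(s)\le DK$. ∎

*Proof of Lemma 2.2.* Put $\Psi_{K+1}=\Psi_K$, and let $F_k$ be the objective in (2). It is smooth, strictly convex and coercive on the orthant, so $x_k$ is well defined. Let $\mathcal B_k$ be the Bregman divergence of $\Psi_k$. Monotonicity of the regularizers and first-order optimality of $x_k$ give
$$F_{k+1}(x_{k+1})\ge F_k(x_k)+\langle x_k,z_k\rangle-\big[\langle x_k-x_{k+1},z_k\rangle-\mathcal B_k(x_{k+1},x_k)\big].$$

The bracket is a sum over coordinates. Let $\Delta_v=x_k(v)-x_{k+1}(v)$. If $\Delta_v\le0$, coordinate $v$ contributes at most $0$. Otherwise, since $\phi''$ is decreasing, it contributes at most
$$\Delta_vz_k(v)-\frac{\Delta_v^2}{2\eta_v(x_k(v)+\gamma_{k,v})}\le\frac12\eta_v\big(x_k(v)+\gamma_{k,v}\big)z_k(v)^2 .$$
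Sum over $k$, and use $F_1(x_1)\ge0$ and $F_{K+1}(x_{K+1})\le F_{K+1}(y)$. ∎

## B Parameter-free upper bound

Let $\hat L=\sum_k\langle q_k,c_k\rangle$. Let $B=b_{K+1}$ be the number of episodes charged to the clock. The definition of $m$ gives $B\le\lfloor\sqrt K\rfloor+1\le2\sqrt K$.

**Lemma B.1.** *For every $u\in\Delta$ and every $\theta:\bar\Gamma\to[\eta_0,1/2]$,*
$$\hat L-\langle u,C\rangle\le6D_0\sqrt K+2B\|u\|_1+2\sum_{i\in\Gamma}\theta(i)u(i)C(i)+2\sum_{i\in\bar\Gamma}\frac{\bar u(i)}{\theta(i)}\log\Big(1+\frac{4K\theta(i)^2\,\bar u(i)}{\gamma_K(i)}\Big).\tag{3}$$

*Proof.* The shifts $\gamma_k$ are non-increasing in $k$. Hence the $\Psi_k$ are non-decreasing, and Lemma 2.2 applies.

If episode $k$ is charged to the clock, then $\langle\gamma_k,\tilde c_k\rangle\le2D_0$. Otherwise,
$$\langle\gamma_k,\tilde c_k\rangle\le\|q_{\pi_f}\|_1+\|\nu\|_1+D_0\|c_k\|_1/m(b_k)\le3D_0.$$
We also have $z_k(i,j)^2\le4\tilde c_k(i)$ and $\sum_j4^{-j}\eta_j\le1/\sqrt K$. The Stability term is therefore at most
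$$2\sum_{k,i,j}\eta_jx_k(i,j)\tilde c_k(i)+6D_0\sqrt K.$$
Its first part equals $\sum_k\big(\langle x_k,z_k\rangle-\langle\bar q_k,\tilde c_k\rangle\big)$. In both cases of step 3 we have $\langle q_k,c_k\rangle\le\langle\bar q_k,\tilde c_k\rangle$. Thus, for every $y\in\mathcal X$,
$$\hat L\le\sum_k\langle y,z_k\rangle+\Psi_K(y)+6D_0\sqrt K.$$

Let $j(i)$ be the largest index with $\eta_{j(i)}\le\theta(i)$. Then $\eta_{j(i)}\ge\theta(i)/2$ and $4^{j(i)}=4K\eta_{j(i)}^2\le4K\theta(i)^2$. Set $y(i,j(i))=\bar u(i)$, and set all other entries of $y$ to zero.

By (1), $\Psi_K(y)$ is at most the last term of (3). Since $\sum_k\tilde c_k(i)\le C(i)$ on $\Gamma$ and $\sum_k\tilde c_k(\circ)=B$,
$$\sum_k\langle y,z_k\rangle\le\sum_{i\in\Gamma}(1+2\theta(i))u(i)C(i)+2B\|u\|_1 .$$
Combining these bounds proves (3). ∎

We prove the three bounds of Theorem 3.3 by three choices of $(u,\theta)$.

### B.1 Comparison with the fast policy

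Take $u=q_{\pi_f}$ and $\theta\equiv\eta_0$. Then $4K\theta^2=1$, $\bar u\le\gamma_K$ and $\|\bar u\|_1=2D_0$. The right side of (3) is at most $(6+4+1+8\log2)D_0\sqrt K\le17D_0\sqrt K$. Hence
$$\mathbb E[R_K]\le\hat L\le D_0K+17D_0\sqrt K\le18D_0K.\tag{4}$$

### B.2 Sparsity-dependent bound

Let $\rho=T_\star/D_0\ge1$, $\lambda=\log(eM\rho)\ge1$ and $G=\sqrt{D_0KT_\star\lambda}$. If $K<4\rho\lambda$, then $D_0K\le2G$ and (4) gives the claim.

Otherwise take $u=q_\star$ and $\theta\equiv\sqrt{\rho\lambda/K}\in[\eta_0,1/2]$. Note that $\theta D_0K=T_\star\lambda/\theta=G$.

Let $b^*=\lceil\sqrt{\log_2M}\rceil$. By Cauchy–Schwarz,
$$(b^*)^2\le\big(1+\sqrt{\log_2M}\big)^2\le(1+1/\log2)(1+\log M)\le2.5\lambda\le K.$$
So $m(b^*)=2^{(b^*)^2}\ge M$, and the counter never exceeds $b^*$. Consequently $B\le2\lambda$ and $m(b_K)\le2^{2.5\lambda}\le e^{2\lambda}$.

Both $\rho$ and $\lambda$ are at most $e^{\lambda-1}$. Each logarithm in (3) is thus at most $\log(1+4\rho^2\lambda e^{2\lambda})\le5\lambda$. Using $\|\bar u\|_1=2T_\star$ and $\lambda T_\star=\theta G\le G/2$, we obtain
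$$\mathbb E[R_K]\le6G+4\lambda T_\star+2\theta D_0K+20T_\star\lambda/\theta\le30G.$$

### B.3 Bound independent of the sparsity and the number of states

Let $\alpha=\log(2A)>1$, $H=\sqrt{DK/\alpha}$ and $G=T_\star\sqrt{DK\alpha}$. Then
$$\alpha HT_\star=DKT_\star/H=G,\qquad T_\star\sqrt K\le G.$$
By (4) we may assume $G<D_0K$. This implies $K>D\alpha$, hence $H\ge D\ge1$. It also implies $T_\star<D_0\sqrt K$.

**The comparator.** Follow $\pi^\star$ for $\lceil H\rceil$ steps and $\pi_f$ afterwards. Let $u\in\Delta$ be the occupancy measure of this strategy, and let $I$ be the length of its episode. By Markov's inequality, the switch happens with probability at most $T_\star/H$. Therefore
$$\|u\|_1\le T_\star+DT_\star/H\le2T_\star,\qquad\langle u,C\rangle\le\langle q_\star,C\rangle+G.\tag{5}$$

**Mean visit times.** Pairs with $u(i)=0$ contribute nothing to (3), and we ignore them. For the others, let $u_t(i)=\mathbb P(i^t=i)$ under the comparator, and let $\sigma(i)=\sum_tt\,u_t(i)/u(i)\ge1$. For any $f\ge0$,
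$$\sum_iu(i)\sigma(i)f(i)=\mathbb E\sum_{t=1}^I\ \sum_{t'=t}^If(i^{t'}).$$

Condition on the history up to the state at step $t$. For $f=1$, the inner sum has conditional mean at most $\lceil H\rceil+D\le3H$. For $f=C$, it has conditional mean at most $2DK$. Indeed, the part before the switch contributes at most $DK$ by Lemma 2.1, and the part under $\pi_f$ contributes at most $DK$. Since $\mathbb EI\le2T_\star$,
$$\sum_iu(i)\sigma(i)\le6HT_\star,\qquad\sum_iu(i)\sigma(i)C(i)\le4DKT_\star.\tag{6}$$

Any initial sequence of $t$ state-action pairs is at least $A^{-t}$ times as likely under uniform actions as under the comparator. Jensen's inequality then gives
$$\gamma_K(i)\ge\nu(i)\ge\sum_te^{-\alpha t}u_t(i)\ge u(i)e^{-\alpha\sigma(i)}.\tag{7}$$

**The step-sizes.** Set $\theta(\circ)=1/2$, and $\theta(i)=\min\{1/2,\max\{\eta_0,\sigma(i)/H\}\}$ for $i\in\Gamma$. On $\Gamma$ we have
$$\theta\le\eta_0+\frac\sigma H,\qquad\frac1\theta\le2+\frac H\sigma,\qquad4K\theta^2\le\max\Big\{1,\frac{4\alpha\sigma^2}D\Big\}\le4(\alpha\sigma)^2.$$

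We bound the terms of (3) in turn.

- The first two terms are at most $6G$ and $8G$.
- By (6) and $\langle u,C\rangle\le2T_\star K$, the third is at most $4\eta_0T_\star K+8DKT_\star/H\le10G$.
- For $i\in\Gamma$, (7) and the inequality $1+4x^2\le e^{2x}$ for $x\ge0$ bound the logarithm by $3\alpha\sigma(i)$. By (5) and (6), these coordinates contribute at most $12\alpha\sum_iu(i)\sigma(i)+6\alpha H\|u\|_1\le84G$.
- The clock contributes at most $8T_\star\log(1+2KT_\star/D_0)\le8T_\star\log(1+2K^{3/2})\le16G$. Here we used $1+2x^3\le e^{2x}$ with $x=\sqrt K$.

Adding the term $G$ from (5) gives $\mathbb E[R_K]\le125G$. This completes the proof of Theorem 3.3. ∎

## C Lower bound under sparsity

### C.1 The family of instances

Let $D'=D-2\ge D/3$. The MDP depends on integers $h\ge0$, $1\le\ell\le A^h$ and $1\le N\le\ell(A-1)$, and on reals $\tau\ge1$ and $\epsilon\in(0,1]$.

Take a rooted tree with $\ell$ leaves and depth at most $h$, in which each internal node has between $2$ and $A$ children. To obtain one, keep $\ell$ leaves of the complete $A$-ary tree of depth $h$ together with their ancestors, and contract the nodes with one child. There are at most $\ell-1$ internal nodes.

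Each leaf is one state. Each internal node consists of a *gate* state, where it is entered, and a *branch* state. With $s_0$ and one further state $f$, there are at most $3\ell$ states. The transitions are as follows.

- From $s_0$, every action leads to the root with probability $\epsilon$, and to $g$ otherwise.
- At a gate, one action leads to the corresponding branch state, and the others lead to $f$.
- At a branch state, one action leads to each child, and any remaining actions lead to $f$.
- Among the pairs at the leaves we select $N$ *arms*, numbered $1,\dots,N$, with at most $A-1$ per leaf. An arm reaches $g$ with probability $1/\tau$ and otherwise stays in place. All other actions at leaves lead to $f$.
- At $f$, one action reaches $g$ with probability $1/D'$ and otherwise stays in place. We call this pair $0$. The other actions stay at $f$.

From every state, at most two steps suffice to reach $f$ or $g$, so the diameter is at most $D$.

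For $i\in\{0,\dots,N\}$, let $\pi^i$ go to pair $i$ as directly as possible and repeat it. Off this path, $\pi^i$ heads for pair $0$. These policies are proper and deterministic, and
$$T^{\pi^i}(s_0)\le1+\epsilon\max\{2h+\tau,\ 1+D'\}.\tag{8}$$

**Costs.** Fix an integer $r$ with $N\le Mr$, and probabilities $p_0,p$ with
$$p_0+rp\le1,\qquad p_0D'=p\tau=:\mu.$$
Split the arms into at most $M$ groups of size at most $r$, and add pair $0$ to the first group.

Independently across episodes and groups, give cost $1$ to at most one member of the group. Each arm is chosen with probability $p$, and pair $0$ with probability $p_0$. All other costs are zero. Every realisation is $M$-sparse.

Let $X_i=C(i)$, $Z_0=\mu K-D'X_0$, and $Z_i=\mu K-\tau X_i$ for $i\ge1$. Every $Z_i$ has mean zero.

**Lemma C.1.** *For any costs supported on pairs $0,\dots,N$, some $\pi^i$ is optimal. Under the random costs above, every learner has expected cost $\epsilon\mu$ per episode, and $\mathbb E[R_K]=\epsilon\,\mathbb E\max_{0\le i\le N}Z_i$.*

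*Proof.* Let $n(i)$ be the expected number of visits to pair $i$ under a strategy that reaches $g$ almost surely. Then $n(i)P(g|i)$ is the probability of finishing through $i$. These probabilities sum to $\epsilon$ over $i=0,\dots,N$.

The cost of the strategy under $C$ is thus $\epsilon$ times a convex combination of $D'X_0,\tau X_1,\dots,\tau X_N$. The smallest such value is attained by some $\pi^i$.

The learner's trajectory in episode $k$ is independent of $c_k$, and $\mathbb Ec_k(i)=\mu P(g|i)$ for $i=0,\dots,N$. Its expected cost is therefore $\epsilon\mu$. Subtracting the optimal cost gives the formula. ∎

**Lemma C.2.** *Let $p_0=1/2$ and $L\ge1$, and put $t_L=\frac12\min\{\mu K,\sqrt{\mu\tau KL/2}\}$. Then*
$$\mathbb P\Big(Z_0\le0,\ \max_{i\ge1}Z_i\ge t_L\Big)\ge\frac12\Big(1-\big(1-e^{-L}/81\big)^N\Big).$$

*Proof.* Let $\xi=\min\{1,\sqrt{L/(2pK)}\}$, so that $t_L=\xi\mu K/2$. Consider the event
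$$E=\{Z_1\ge t_L\}=\{X_1\le(1-\xi/2)pK\}.$$
The costs of arm $1$ have law $\mathrm{Ber}(p)^{\otimes K}$ with $p\le1/2$. We compare it with $\mathbb Q=\mathrm{Ber}((1-\xi)p)^{\otimes K}$.

If $\xi=1$, then $\mathbb Q(E)=1$. Otherwise, under $\mathbb Q$ the variance of $X_1$ is at most $pK$, and the threshold exceeds the mean by $\xi pK/2\ge\sqrt{pK/8}$. Cantelli's inequality gives $\mathbb Q(E)\ge1/9$. Applying Cauchy–Schwarz to the likelihood ratio,
$$\frac1{81}\le\mathbb Q(E)^2\le\mathbb P(E)\Big(1+\frac{\xi^2p}{1-p}\Big)^K\le\mathbb P(E)\,e^L.$$

We use three facts from [9]. Multinomial counts are negatively associated. A union of independent negatively associated families is negatively associated. Such variables satisfy $\mathbb P(X_i\ge x_i\text{ for all }i)\le\prod_i\mathbb P(X_i\ge x_i)$.

The counts in each group are multinomial and the groups are independent. Hence
$$\mathbb P\big(Z_0\le0,\ Z_i<t_L\text{ for all }i\ge1\big)\le\mathbb P(Z_0\le0)\,(1-e^{-L}/81)^N.$$
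Finally, $\mathbb P(Z_0\le0)=\mathbb P(X_0\ge K/2)\ge1/2$ by symmetry. ∎

### C.2 Proof of Theorem 3.4

**The rate.** Choose
$$h=\lfloor U/2\rfloor,\qquad\ell=\min\{\lfloor S/3\rfloor,A^h\},\qquad r=\lfloor U/D'\rfloor,\qquad N=\min\{\ell(A-1),Mr\},$$
$$\tau=rD'\in[U/2,U],\qquad\epsilon=\frac{T-1}{2U}\ge\frac T{4U},\qquad p_0=\frac12,\qquad p=\frac1{2r}.$$
By (8) and Lemma C.1, every realisation has an optimal policy with hitting time at most $T$.

Since $r\ge U/(2D)=T/(2d)$,
$$N\ge\min\{SA/10,\ A^{U/2}/2,\ MT/(2d)\}\ge\sqrt{N_{\rm eff}}/10.$$
As $N\ge1$, the choice $L=\log(eN)$ satisfies $6L\ge\log(100eN^2)\ge\log(eN_{\rm eff})$.

The variable $\max_{i\ge0}Z_i-Z_0$ is non-negative and has the same mean as $\max_{i\ge0}Z_i$. By Lemma C.2, it is at least $t_L$ with probability at least $\frac12(1-e^{-1/(81e)})\ge1/500$. Since $\mu\ge D/6$, every learner satisfies
$$\mathbb E[R_K]\ge\frac{\epsilon t_L}{500}=\Omega\Big(\frac TU\min\Big\{DK,\sqrt{DUK\log(eN_{\rm eff})}\Big\}\Big).$$
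This is the claimed rate because $TD/U=d$. Some fixed realisation of the costs gives at least this average.

**The leading constant.** Fix $\delta\in(0,1/2)$ and choose
$$h=\lceil\log_AN_{\rm eff}\rceil=o(T),\quad\tau=T-1-2h,\quad\epsilon=1,\quad p_0=1-\delta,\quad p=\frac{p_0D'}\tau,\quad r=\Big\lfloor\frac\delta p\Big\rfloor.$$
Define $\ell$ and $N$ by the same formulas as above. Then $p\to0$, and eventually $r\ge\delta T/(2D)$ and $N\ge\delta N_{\rm eff}/10\to\infty$. By (8), the hitting times are at most $T$.

Fix such an instance and let $K\to\infty$. By the central limit theorem, $(Z_i/\sqrt K)_{i=1}^N$ converges in law to a centred Gaussian vector. Its covariances are non-positive, and its common variance is $v=\tau^2p(1-p)=(1-\delta-o(1))DT$. The second moments are bounded in $K$, so the expected maximum converges too.

By Slepian's inequality, the limit is at least the expected maximum of $N$ independent $\mathcal N(0,v)$ variables, which is $(1-o(1))\sqrt{2v\log N}$. Apply Lemma C.1 and let $\delta\to0$. ∎

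## D Lower bound under an unknown hitting time

*Proof of Theorem 3.5.* Use Appendix C.1 with
$$A=2,\quad h=0,\quad \ell=N=\epsilon=1,\quad r=\lfloor(T-1)/D'\rfloor,\quad\tau=rD',\quad p_0=\tfrac12,\quad p=\tfrac1{2r}.$$
Then $\pi^0$ has hitting time $D$, and $\pi^1$ has hitting time at most $T$.

Let $R_0=(T/D)^{1/4}D\sqrt K$, and suppose that the first alternative fails. Draw random costs for the first $K'=\lfloor K/2\rfloor$ episodes only. Define $X_i$, $Z_i$ and $t_L$ with $K'$ in place of $K$. Let $\hat L$ be the learner's expected cost in these episodes, given their costs.

First extend the sequence by charging only arm $1$ in all remaining episodes. Then $\pi^0$ is optimal, because $D'X_0\le\tau(K-K')$. Our assumption gives $\hat L\le D'X_0+R_0$ for every realisation. Thus $W=D'X_0+R_0-\hat L$ is non-negative, and $\mathbb EW=R_0$ by Lemma C.1.

Now extend the sequence by zero costs instead. This leaves $\hat L$ unchanged, so the expected regret is at least
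$$\hat L-\tau X_1=Z_1-Z_0+R_0-W.$$
Take $L=\frac14\log(T/D)$, which is at least $1$ for large $c_0$. By Lemma C.2, the event $\{Z_0\le0,Z_1\ge t_L\}$ has probability at least $e^{-L}/162$. It therefore contains a realisation with $W\le162e^LR_0=162\sqrt{DKT}$.

On that realisation the expected regret is at least $t_L-162\sqrt{DKT}$. The assumption on $K$ gives $t_L=\Omega(\sqrt{DKT\log(T/D)})$, and this term dominates when $c_0$ is large enough. ∎

## E Lower bound under bandit feedback

*Proof of Theorem 4.1.* We apply the change-of-measure method of [1] to the instance of Appendix C.1 with
$$N=\ell=\lfloor S/3\rfloor\ge32,\qquad h=\lceil\log_2N\rceil,\qquad r=\max\{N,\lceil T/D'\rceil\},$$
$$\tau=rD',\qquad\epsilon=\frac{T-1}{2\tau},\qquad p_0=\frac12,\qquad p=\frac1{2r}.$$
There is one group, so the costs are 1-sparse. Since $2h\le N\le\tau$, the hitting times in (8) are at most $T$. Each leaf has one arm, so an episode visits at most one arm.

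Either $r=N$ or $r\le2T/D'$. In both cases the assumption on $K$ implies $K\ge Nr^2D'/(3T)$, and hence $\epsilon K\ge Nr/12\ge16$. Consequently
$$\xi:=\sqrt{\frac N{96\,p\,\epsilon K}}\le\frac12.$$

Let $\mathbb P_0$ be the law of the learner's observations under these costs. Define $\mathbb P_j$ by lowering the probability of charging arm $j$ to $(1-\xi)p$, and charging nothing with the freed probability.

The conditional laws of the feedback differ only in episodes that visit arm $j$. In those episodes, the feedback is a function of $(c_k(0),c_k(j))$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, each such episode contributes at most
$$\frac{p\xi^2}{1-\xi}+\frac{p^2\xi^2}{1/2-p}\le3p\xi^2.$$
The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le3p\xi^2\epsilon K=N/32$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/8$ on average over $j$.

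Let $Y\sim\mathrm{Bin}(K,\epsilon)$ count the episodes that enter the tree, and let $Y_j\le Y$ count those that finish through arm $j$. Since $\sum_j\mathbb E_0Y_j\le\epsilon K$, the average of $\mathbb P_0(Y_j>\epsilon K/4)$ over $j$ is at most $4/N\le1/8$. Hence some $j$ has $\mathbb P_j(Y_j>\epsilon K/4)\le1/4$.

Chebyshev's inequality gives $\mathbb P_j(Y<\epsilon K/2)\le4/(\epsilon K)\le1/4$. Together these bounds yield $\mathbb E_j[Y-Y_j]\ge\epsilon K/8$.

As in Lemma C.1, the learner's expected cost in environment $j$ is $\mu(\epsilon K-\xi\,\mathbb E_jY_j)$, while that of $\pi^j$ is $\mu(1-\xi)\epsilon K$. Therefore
$$\mathbb E_j[R_K]\ge\mu\xi\,\mathbb E_j[Y-Y_j]\ge\frac{\mu\xi\epsilon K}8=\frac18\sqrt{\frac{\mu\,\tau\epsilon\,NK}{96}}=\Omega\big(\sqrt{DKT\,SA}\big),$$
because $\mu\ge D/6$, $\tau\epsilon\ge T/4$ and $N\ge SA/10$. ∎
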